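# The modified El Farol problem without replicas: A short proof of the replica symmetric solution and of the market impact jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marsili, Challet and Zecchina reduced the continuum time learning dynamics of a minority game with market impact parameter $\eta$ to the minimization of a random quadratic form, and computed the minimum with replicas. We prove their solution for $N\to\infty$ agents, each with a fixed number $S\ge2$ of random binary strategies, and $P\sim\alpha N$ equally likely information states. The proof covers $\eta<0$ for all $\alpha$, and $0<\eta<1$ for $\alpha$ large enough. It also covers $\eta=0$, where for $\alpha\le\alpha_c(S)$ the state is selected, as in their work, by the limit $\eta\uparrow0$. We deduce that the ground state volatility is continuous at $\eta=0$ when $\alpha>\alpha_c$, and drops by a finite amount when $\alpha<\alpha_c$. The main step compares the ground state with one trial state built from cavity fields. It needs no Gaussian comparison, no replacement of the disorder and no linear response calculation.

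## 1 Introduction

Arthur's bar problem [1] and the minority game [2] ask how well many adaptive agents coordinate when each gains by avoiding the crowd. Simulations show a transition governed by the ratio $\alpha$ of the number of information states to the number of agents [3]. Following ref. [4], Marsili, Challet and Zecchina [5] explained it in a model where agents correct for their own market impact by an amount $\eta$. They showed that learning decreases a quadratic function $H_\eta$, and they found its minimum by the replica method. They asserted that the result is exact for $\eta\le0$, and for positive $\eta$ when $\alpha$ is large. Ref. [6] studied the remaining region, which includes the whole line $\eta=1$, by breaking replica symmetry.

The replica calculation is not a proof. We know of no rigorous treatment of this particular model, but there are general methods for convex problems of its type. The most direct starts from Gordon's inequality [7], in the form of the convex Gaussian min-max theorem [8]. One solves an auxiliary problem for Gaussian disorder, and then returns to binary disorder by smoothing the minimum and replacing the disorder one variable at a time [9,10]. Han and Shen [10] give the version closest to what is needed here. The cavity method [11] instead computes the response of the optimum to one more row or column. Refs. [12,13] develop this rigorously, and ref. [14] gives a streamlined heuristic account. A third method follows a message passing iteration to its fixed point [15].

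We keep one thing from the cavity method: deleting an agent or an information state moves the ground state by a bounded amount. On vectors with this property, the matrix of strategies splits into two cavity operators, by a single application of the Cauchy–Schwarz inequality. We insert this splitting in the optimality condition and complete a square. The central limit theorem then gives the replica equations, directly for binary strategies.

Our results, for the model of section 2, are the following.

1. The replica symmetric formulas for predictability, volatility and the distribution of mixed strategies hold in the ground state for $\eta<0$. They also hold for $0<\eta<1$ when $\alpha\ge C_*S/(1-\eta)^2$, with $C_*$ an absolute constant.
2. At $\eta=0$, the minimal predictability per agent tends to zero exactly when $\alpha\le\alpha_c(S)$.
3. For $\alpha>\alpha_c$, the ground state at $\eta=0$ is unique with high probability and obeys the same formulas. The volatility is continuous at $\eta=0$.
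4. For $\alpha<\alpha_c$, every $\eta\in(0,1]$ lowers the ground state volatility per agent, relative to its limit as $\eta\uparrow0$, by at least a positive constant.

Sections 2 and 3 set up the game and its dynamics. Section 4 states the solution and derives its consequences. The new argument is in appendix A. Appendix B studies the resulting scalar equation, and appendix C supplies an estimate needed only for item 3.

## 2 The game and its collective variables

### 2.1 Strategies and payoffs

There are $N$ agents and $P$ equally likely information states $\mu$. A bar denotes the average over $\mu$. Agent $i$ owns $S\ge2$ strategies, and her strategy $s$ prescribes the action $a^\mu_{s,i}$. These actions are independent uniform signs. If the agents use strategies $s_1,\dots,s_N$, the aggregate is $A^\mu=\sum_ia^\mu_{s_i,i}$ and agent $i$ receives $-a^\mu_{s_i,i}A^\mu$.

Let $\Delta\subset\mathbb R^S$ be the probability simplex. A *state* is a list of mixed strategies $\pi=(\pi_1,\dots,\pi_N)\in\Delta^N$. Brackets $\langle\cdot\rangle$ denote the average over independent choices $s_i\sim\pi_i$.

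Throughout, $S$ is fixed and $P/N\to\alpha\in(0,\infty)$. Limits of random quantities are in probability, and "whp" means with probability tending to one. Constants never depend on $N$.

### 2.2 Predictability and volatility

Let $B$ be the $P\times NS$ matrix with entries $a^\mu_{s,i}/\sqrt P$. Write $B_\mu$ for a row, $B_i$ for the $P\times S$ block of agent $i$, and $B_{\mu i}\in\mathbb R^S$ for their intersection. The predictability, self-overlap and volatility are

$$H(\pi)=\overline{\langle A\rangle^2}=|B\pi|^2,\qquad G(\pi)=\frac{|\pi|^2}{N},\qquad \sigma^2(\pi)=\overline{\langle A^2\rangle}.$$

The volatility is also the total loss of the agents. Since they choose independently, $\sigma^2=H+\sum_i(1-|B_i\pi_i|^2)$. Now $|B_i\pi_i|^2$ differs from $|\pi_i|^2$ by at most $\max_{s\ne s'}|\overline{a_{s,i}a_{s',i}}|$, whose mean is at most $S/\sqrt P$. Hence, uniformly over states,

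$$\sigma^2/N=H/N+1-G+o(1).\tag{1}$$

## 3 Learning in the long run

We take the continuum time equations of ref. [5] as the definition of the dynamics. (Ref. [16] discusses their relation to the discrete game.) Agents keep scores $U_{s,i}$, have learning rates $\Gamma_i\in(0,\infty)$, and follow

$$\pi_{s,i}=\frac{e^{\Gamma_iU_{s,i}}}{\sum_{s'}e^{\Gamma_iU_{s',i}}},\qquad \dot U_{s,i}=-\overline{a_{s,i}\langle A\rangle}+\eta\,\pi_{s,i}.$$

Thus $\dot U=-\frac12\nabla H_\eta(\pi)$, where $H_\eta$ is the quadratic form

$$H_\eta(\pi)=|B\pi|^2-\eta|\pi|^2 .$$

Since $\dot\pi_{s,i}=\Gamma_i\pi_{s,i}(\dot U_{s,i}-\pi_i\cdot\dot U_i)$, we recover the Lyapunov property of ref. [5]:

$$\dot H_\eta=-2\sum_{i,s}\Gamma_i\pi_{s,i}(\dot U_{s,i}-\pi_i\cdot\dot U_i)^2\le0 .$$

A *ground state* is a global minimizer of $H_\eta$ on $\Delta^N$. When $H_\eta$ is convex, the usual argument for mirror descent [17] shows that learning approaches the set of ground states. Let $x$ be one of them and put $K=\sum_{i,s}\Gamma_i^{-1}x_{s,i}\ln(x_{s,i}/\pi_{s,i})\ge0$. Then

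$$2\dot K=\nabla H_\eta(\pi)\cdot(x-\pi)\le H_\eta(x)-H_\eta(\pi),$$

so $H_\eta(\pi(t))-H_\eta(x)\le2K(0)/t$.

Two further facts hold for any $\eta$. If $x$ is a local minimum of $H_\eta$ on $\Delta^N$, every state $\pi$ satisfies

$$(B^TBx-\eta x)\cdot(\pi-x)\ge0,\quad\text{equivalently}\quad H_\eta(\pi)\ge H_\eta(x)+H_\eta(\pi-x).\tag{2}$$

By convexity of $H$, this gives $H(\pi)-H(x)\ge2\eta\,x\cdot(\pi-x)\ge-2|\eta|N$. So every local minimum obeys

$$\min H\le H(x)\le\min H+2|\eta|N.\tag{3}$$

## 4 Statistical mechanics of the ground states

### 4.1 The solution

Let $Z$ be a standard Gaussian vector in $\mathbb R^S$, and let $\Pi$ be the Euclidean projection onto $\Delta$. For $y>0$,

$$\Pi(yZ)_s=y(Z_s-\tau)_+,\qquad\text{where $\tau=\tau(y,Z)$ solves}\quad\sum_s(Z_s-\tau)_+=1/y.$$

Define

$$q(y)=E|\Pi(yZ)|^2,\qquad\zeta(y)=E\,Z\cdot\Pi(yZ),\qquad n(y)=E\,\#\{s:Z_s>\tau\},$$

$$\kappa(y)=1-\frac{\zeta(y)}{\sqrt{\alpha q(y)}},\qquad\theta(y)=1-\frac{\sqrt{q(y)/\alpha}}{y}.$$

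Appendix B shows that $E\tau$ vanishes at a single point $y_c$, and that $\kappa\theta$ has a smallest positive zero $y_0$. The critical ratio is

$$\alpha_c(S)=n(y_c)-1 .$$

We say that a sequence of random states is *described by $y$* if the empirical law of $\pi_1,\dots,\pi_N$ converges weakly to the law of $\Pi(yZ)$, and

$$G\to q(y),\qquad\frac HN\to\kappa(y)^2q(y),\qquad\frac{\sigma^2}N\to\kappa(y)^2q(y)+1-q(y).\tag{4}$$

**Theorem.** *There is an absolute constant $C_*$ for which the following hold.*

*(a) Let $\eta<0$, or let $0<\eta<1$ and $\alpha\ge C_*S/(1-\eta)^2$. Exactly one $y=y_\eta>0$ satisfies*

$$\kappa(y)\,\theta(y)=\eta,\qquad\kappa(y)>0.\tag{5}$$

*Whp $H_\eta$ is strictly convex. Its ground state is described by $y_\eta$. Moreover $y_\eta\to y_0$ as $\eta\uparrow0$.*

*(b) For every $\alpha$, $\min H/N\to\kappa(y_0)^2q(y_0)$. If $\alpha>\alpha_c$, then $\alpha y_0^2=q(y_0)$ and this limit is positive. If $\alpha\le\alpha_c$, then $\alpha q(y_0)=\zeta(y_0)^2$ and the limit is zero.*

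*(c) Let $\alpha>\alpha_c$. Whp $H$ has a unique minimizer $x^0$, and it is described by $y_0$. There is $C=C(\alpha,S)$ such that whp, for all $|\eta|\le1$ and all local minima $\pi$ of $H_\eta$,*

$$|\pi-x^0|^2\le C|\eta|N,\qquad|\sigma^2(\pi)-\sigma^2(x^0)|/N\le C\sqrt{|\eta|}+o(1).$$

*(d) Let $\alpha<\alpha_c$. As $\eta\uparrow0$, the limit of $\sigma^2/N$ in the ground state tends to $1-q(y_0)$. There are $\delta,\eta_0>0$ such that whp*

$$\sigma^2/N\le1-q(y_0)-\delta$$

*at all local minima of $H_\eta$ for all $0<\eta\le\eta_0$, and at all ground states for all $0<\eta\le1$.*

This is the solution of ref. [5]. The susceptibility used there is $\chi=1/\kappa-1$, and $\zeta$ is defined there with the opposite sign. Solving (5) as a quadratic equation gives the two branches found in that paper:

$$\sqrt{\alpha q}=\frac{q+y\zeta\pm\sqrt{(q-y\zeta)^2+4\eta y\zeta q}}{2(1-\eta)y}.$$

Part (a) is proved in appendices A and B. Appendix B also shows that

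$$\begin{aligned}\alpha>\alpha_c:&\qquad\theta(y_0)=0<\kappa(y_0),\qquad n(y_0)<1+\alpha,\\ \alpha\le\alpha_c:&\qquad\kappa(y_0)=0,\qquad n(y_0)\ge1+\alpha_c.\end{aligned}\tag{6}$$

We now deduce the other parts.

### 4.2 $\eta=0$: The transition

Apply (3) to the ground state for $\eta<0$. Let $N\to\infty$ and then $\eta\uparrow0$. By part (a), $\min H/N\to\kappa(y_0)^2q(y_0)$. Together with (6), this proves (b).

### 4.3 Continuity in the asymmetric phase: $\alpha>\alpha_c$

Let $x^0$ minimize $H$. Appendix C gives $c>0$ such that whp

$$H(\pi)-H(x^0)\ge c\,|\pi-x^0|^2\quad\text{for all }\pi\in\Delta^N.\tag{7}$$

So $x^0$ is unique. By (3), every local minimum $\pi$ of $H_\eta$ has $|\pi-x^0|^2\le2|\eta|N/c$. The bound on $\sigma^2$ follows from (1), (3) and $|G(\pi)-G(x^0)|\le2|\pi-x^0|/\sqrt N$. Taking for $\pi$ the ground state at $\eta<0$, and letting $\eta\uparrow0$ after $N\to\infty$, shows that $x^0$ is described by $y_0$. This proves (c).

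### 4.4 The jump in the symmetric phase: $\alpha<\alpha_c$

The first assertion of (d) follows from (a) and (6). The jump comes from counting the strategies in use.

*For $\eta>0$, a local minimum $\pi$ has at most $N+P$ nonzero coordinates.* Otherwise some $d\ne0$ supported on these coordinates satisfies the $N+P$ equations $\sum_sd_{s,i}=0$ and $Bd=0$. We can move from $\pi$ in both directions $\pm d$, and $H_\eta$ is strictly concave along this line. This is a contradiction.

For small negative $\eta$, more strategies are used. Since $n(y_0)>1+\alpha$, we can fix $t\in(0,1)$ with

$$\sum_s\Pr\{\Pi(y_0Z)_s>t\}>1+\alpha+2t.$$

Fix $\lambda>0$ so small that this also holds with $y_{-\lambda}$ in place of $y_0$, and that $q(y_{-\lambda})\ge q(y_0)-t^3/4$. By (a), the ground state $x$ of $H_{-\lambda}$ has whp more than $(1+\alpha+2t)N$ coordinates above $t$. Every local minimum $\pi$ for $\eta>0$ vanishes on at least $tN$ of them. Hence $|\pi-x|^2\ge t^3N$, and (2) applied to $x$ gives

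$$H(\pi)+\lambda|\pi|^2\ge\lambda|x|^2+\lambda t^3N.$$

By (3) and (b), $H(\pi)/N\le2\eta+o(1)$. Inserting both bounds in (1), we obtain

$$\sigma^2(\pi)/N\le1-q(y_0)-\tfrac34t^3+2\eta(1+1/\lambda)+o(1),$$

uniformly in $\eta>0$ and $\pi$. This proves the claim on local minima, with $\delta=t^3/4$ and $\eta_0=\delta/(2+2/\lambda)$.

Finally, let $x^1,x^2$ be ground states for $\eta_1<\eta_2\le1$. Adding their two minimality inequalities gives $|x^2|\ge|x^1|$. Therefore

$$H_1(x^2)=H_{\eta_2}(x^2)-(1-\eta_2)|x^2|^2\le H_{\eta_2}(x^1)-(1-\eta_2)|x^1|^2=H_1(x^1).$$

By (1), *the ground state volatility is non-increasing in $\eta\le1$, up to $o(N)$.* This holds for every $\alpha$, and it completes the proof of (d).

## 5 Discussion

The replica and cavity methods treat the susceptibility as a response that has to be computed. In our proof $\kappa=1/(1+\chi)$ is *defined* as the ratio of two norms, $|Bx|/|x|$. Optimality then forces the market outcome to be $\kappa$ times its cavity field. The minimizer is never differentiated, so the corners of the simplex cause no difficulty. The Gaussian law enters only through the central limit theorem, so no separate universality argument is needed.

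Several ingredients have precedents. The deletion bounds are of the kind used in refs. [10,12]. Identity (A.2) is a discrete integration by parts. It resembles Voiculescu's representation of a circular element as a creation operator plus an annihilation operator [18], and its two terms play the part of the two Gaussian vectors in Gordon's comparison [7]. Optimization problems on Hilbert spaces of random vectors are used for related fixed point equations in ref. [19].

The theorem concerns the exact solution and the jump. It does not give the value of the minimum in the rest of the region $\eta>0$, and the constant $C_*$ is not meant to locate the onset of replica symmetry breaking. We also leave aside the approximate and numerical parts of ref. [5]: the number and efficiency of Nash equilibria, the linear fit for $\alpha_c(S)$, crowd effects and endogenous information.

## Appendix A: Cavity calculation of the ground state

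Besides Lyapunov's central limit theorem, we use two standard results here.

* *Efron–Stein inequality* [20]. If $F$ is a square integrable function of independent variables and $F_j$ does not depend on the $j$th, then $\operatorname{Var}F\le\sum_jE(F-F_j)^2$.
* *Singular value bound* [21, Theorem 4.6.1]. Let $W$ be a $p\times r$ matrix of independent uniform signs, and let $t\ge0$. For an absolute constant $C_0$, with probability at least $1-2e^{-t^2}$,
$$\big|\,|Wd|-\sqrt p\,\big|\le C_0(\sqrt r+t)\quad\text{for all unit vectors }d.\tag{SV}$$

The second is not needed for part (a) when $\eta<0$.

### A.1 Two cavity operators

For random vectors put $(v,v')=N^{-1}E[v\cdot v']$ and $\|v\|^2=(v,v)$. The symbols $\simeq$ and $\lesssim$ mean $=$ and $\le$ up to an additive $o(1)$.

A *line* $\ell$ of $B$ is a row $\mu$ or a block $i$. Let $E_\ell$ average over the entries in $\ell$. These operators are commuting orthogonal projections in $L^2$. Call a random vector $v$, in $\mathbb R^{NS}$ or $\mathbb R^P$, *stable* if

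$$\max_jEv_j^2=O(1),\qquad\max_\ell E|v-E_\ell v|^2=O(1).$$

In checking the second condition we may replace $E_\ell v$ by any vector independent of line $\ell$. So stability is preserved by linear combinations, and by applying $\Pi$ to each block.

For $v\in\mathbb R^{NS}$ and $h\in\mathbb R^P$, define the cavity fields

$$(Lv)_\mu=B_\mu\cdot E_\mu v,\qquad(Rh)_i=B_i^TE_ih .$$

By independence, $E|Lv|^2=P^{-1}\sum_\mu E|E_\mu v|^2$ and $E|Rh|^2=SP^{-1}\sum_iE|E_ih|^2$. Hence

$$\|Lv\|\le\|v\|,\qquad\|Rh\|\le\sqrt{SN/P}\,\|h\|,\qquad(Lv,Lv')\simeq(v,v')\ \text{ for stable }v,v'.\tag{A.1}$$

The last relation follows by polarization.

**Lemma 1.** *If $v$ and $h$ are stable, so are $Lv$ and $Rh$, and*

$$(h,Bv)\simeq(h,Lv)+(Rh,v).\tag{A.2}$$

*Proof.* The coordinates of $Lv$ have second moments at most $E|v|^2/P$. Define $L^\ell$ like $L$, with the entries of $B$ in line $\ell$ set to zero. Then $L^\ell E_\ell v$ is independent of that line, and

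$$Lv-L^\ell E_\ell v=L(v-E_\ell v)+(L-L^\ell)E_\ell v.$$

The first term has mean square $O(1)$ by (A.1). The second is a sum of $O(N)$ orthogonal terms, each of mean square $O(1/P)$. So $Lv$ is stable. The same argument applies to $Rh$.

Both $E_ih$ and $E_\mu v$ are independent of $B_{\mu i}$, so $E[(E_ih)_\mu\,B_{\mu i}\cdot(E_\mu v)_i]=0$. Expanding the product therefore gives

$$(h,Bv)-(h,Lv)-(Rh,v)=\frac1N\sum_{\mu,i}E\big[(h-E_ih)_\mu\,B_{\mu i}\cdot(v-E_\mu v)_i\big].$$

By Cauchy–Schwarz, the absolute value of the right side is at most

$$\frac1N\sqrt{\frac SP}\,\Big(\sum_iE|h-E_ih|^2\Big)^{1/2}\Big(\sum_\mu E|v-E_\mu v|^2\Big)^{1/2}=O(N^{-1/2}).\qquad\square$$

**Lemma 2.** *Let $v$ be stable, with $\max_jEv_j^4=O(1)$ and $|v|^2/P\to r^2$ for a constant $r$. If $v\in\mathbb R^{NS}$, the empirical law of the entries of $Lv$ tends to $\mathcal N(0,r^2)$. If $v\in\mathbb R^P$, the empirical law of the blocks of $Rv$ tends to $\mathcal N(0,r^2I_S)$.*

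*Proof.* Consider $R$. Take any sequence of pairs $i\ne j$, and put $v'=E_iE_jv$. Then $E|v-v'|^2=O(1)$. So $(Rv)_i$ and $(Rv)_j$ differ from $B_i^Tv'$ and $B_j^Tv'$ by $O(1/P)$ in mean square. Also $|v'|^2/P\to r^2$ and $P^{-2}\sum_\mu(v'_\mu)^4\to0$.

By the central limit theorem, applied conditionally on $v'$, the two blocks converge in law to independent $\mathcal N(0,r^2I_S)$ vectors. Hence the empirical average of a bounded continuous function has the required limiting mean, and its variance tends to zero. For $L$, use two rows instead of two blocks. $\square$

Since second moments are bounded, expected empirical averages of continuous functions of linear growth converge as well.

### A.2 Stability of the ground state

Assume the hypotheses of part (a). There is $c>0$ such that

$$H_\eta(d)\ge c\,(|Bd|^2+|d|^2)\quad\text{for all }d\in\mathbb R^{NS},\tag{A.3}$$

and the same holds with any one row of $B$ deleted. For $\eta<0$ this is always true. For $0<\eta<1$ and $C_*$ large, (SV) with $t=\sqrt N$ gives $|Bd|^2\ge\frac{1+\eta}2|d|^2$ for all these matrices, outside an event of probability $O(Ne^{-N})$. This implies (A.3). The vectors below are polynomially bounded, so the exceptional event contributes $o(1)$ to their moments.

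Let $x$ be a ground state and put $u=Bx$. Here and in the reduced systems, ties are broken by a fixed rule.

**Lemma 3.** *The vectors $x$ and $u$ are stable, and their coordinates have bounded fourth moments. The variances of $|x|^2/N$ and $|u|^2/N$ tend to zero.*

*Proof.* Set row $\mu$ to zero, and denote the new matrix, form and ground state by $B'$, $H'_\eta$ and $x'$. Then

$$H'_\eta(x')+u_\mu^2\le H'_\eta(x)+u_\mu^2=H_\eta(x)\le H'_\eta(x')+(B_\mu\cdot x')^2.\tag{A.4}$$

Thus $Eu_\mu^4\le E(B_\mu\cdot x')^4\le3N^2/P^2$. By (2) for $x'$, (A.4) also gives

$$H'_\eta(x-x')+u_\mu^2\le(B_\mu\cdot x')^2.$$

With (A.3), this bounds $E|x-x'|^2$ and $E|u-B'x'|^2$.

Next remove agent $i$, and again use primes for the reduced system. Put $d=x_{-i}-x'$, where $x_{-i}$ is $x$ without block $i$. Put $b=B_ix_i$, so that $|b|\le1$ and $u-B'x'=B'd+b$. Apply (2) to $x$ with the competitor $(x',x_i)$, and to $x'$ with the competitor $x_{-i}$. The sum of the two inequalities is

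$$|B'd|^2-\eta|d|^2\le-b\cdot B'd\le|B'd|.$$

By (A.3), $|d|$ and $|B'd|$ are bounded. This proves stability.

Let $F(\eta)=\min H_\eta/N$. Inequality (A.4) holds for every $\eta$, so Efron–Stein applied to the rows gives $\operatorname{Var}F(\eta)=O(1/N)$ uniformly in $\eta$. For $t>0$ and any state $x+d$, (2) and (A.3) give

$$H_{\eta-t}(x+d)\ge H_\eta(x)+t|x|^2+c|d|^2-2t\sqrt N|d|.$$

Minimizing over $d$, and using $x$ as a competitor for the upper bound, we get

$$\frac{|x|^2}N-\frac tc\le\frac{F(\eta-t)-F(\eta)}t\le\frac{|x|^2}N .$$

The choice $t=N^{-1/4}$ shows that the variance of $|x|^2/N$ tends to zero. The same follows for $|u|^2/N=F(\eta)+\eta|x|^2/N$. $\square$

### A.3 One trial state

Pass to any subsequence along which $\|x\|^2\to Q\in[1/S,1]$ and $\|u\|^2\to k^2Q$, with $k\ge0$. Put $m=k-\eta$. This is positive if $\eta<0$. If $\eta>0$, then $k^2\ge(1+\eta)/2$ by section A.2, so $m\ge(1-\eta)/2$. Define

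$$g=Lx,\qquad z=Ru,\qquad w=Rg,\qquad\hat x_i=\Pi(-z_i/m),$$

$$e=u-kg,\qquad d=\hat x-x.$$

All these vectors are stable. We shall show that $\|e\|$ and $\|d\|$ tend to zero.

Since $Eg_\mu^4\le3N^2/P^2$, Lemma 2 for $x$ gives $|g|^2/P\to Q/\alpha$. Lemma 2 for $g$ and $u$ then shows that the blocks of $w$ have limiting law $\mathcal N(0,(Q/\alpha)I_S)$, and that *the blocks of $z$ and of $kw=z-Re$ have the same limiting law*.

The trial block $\hat x_i$ minimizes $2z_i\cdot p+m|p|^2$ over $p\in\Delta$, and the minimum value is a Lipschitz function of $z_i$. Its average therefore changes by $o(1)$ when $z$ is replaced by $z-Re$. So every random state $\pi$ satisfies

$$2(z,\hat x)+m\|\hat x\|^2\lesssim2(z-Re,\pi)+m\|\pi\|^2 .\tag{A.5}$$

For $\pi=x$ this reads

$$2(Re,x)+2(z+mx,d)+m\|d\|^2\lesssim0.$$

On the other hand, the optimality condition (2), followed by (A.2) and (A.1), gives

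$$0\le(u,Bd)-\eta(x,d)\simeq(u,Ld)+(z-\eta x,d)\simeq(e,Ld)+(z+mx,d).$$

Combining the last two displays,

$$2(Re,x)+m\|d\|^2\lesssim2\|e\|\,\|d\|.\tag{A.6}$$

If $k=0$, then $\|e\|=\|u\|\to0$, and (A.6) gives $\|d\|\to0$.

Suppose $k>0$. By the choice of $k$ we have $\|u\|\simeq\|kg\|$. This means that $2(e,u)\simeq\|e\|^2\simeq-2k(e,g)$. Using (A.2) once more,

$$2(Re,x)\simeq2(e,u)-2(e,g)\simeq(1+1/k)\|e\|^2.\tag{A.7}$$

**The case $\eta<0$.** Insert (A.7) in (A.6) and complete the square:

$$\|e\|^2+|\eta|\,\|d\|^2+\frac1k\big(\|e\|-k\|d\|\big)^2\lesssim0 .$$

Hence $\|e\|\to0$ and $\|d\|\to0$.

**The case $0<\eta<1$.** Taking $\pi=\hat x$ in (A.5) gives $(Re,\hat x)\lesssim0$. By (A.7) and (A.1),

$$\|e\|^2\lesssim-2(Re,d)\lesssim2\sqrt{S/\alpha}\,\|e\|\,\|d\|.$$

So $\|e\|\lesssim2\sqrt{S/\alpha}\,\|d\|$. Then (A.6) and (A.7) give $m\|d\|^2\lesssim4\sqrt{S/\alpha}\,\|d\|^2$. If $C_*>64$, we have $m>4\sqrt{S/\alpha}$, and again both norms tend to zero.

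### A.4 The replica equations

We now know that $\|x-\hat x\|\to0$ and $\|z-kw\|\to0$. Put

$$y=\frac km\sqrt{Q/\alpha}.$$

The empirical law of the pairs $(w_i,x_i)$ tends to the law of $\big(-\sqrt{Q/\alpha}\,Z,\ \Pi(yZ)\big)$. In particular $Q=q(y)$. A last use of (A.2) gives

$$kQ\simeq(g,Bx)\simeq\|g\|^2+(w,x)\to Q-\sqrt{Q/\alpha}\;\zeta(y).$$

If $k$ were zero, then $y$ and $\zeta(y)$ would be zero, and this would force $Q=0$. Hence $k>0$, $y>0$ and $k=\kappa(y)$. Finally $\eta=k-m=k\,\theta(y)$. These are the conditions (5).

Appendix B shows that (5) has at most one solution. So the limits do not depend on the subsequence. With Lemma 3 and (1), this proves that the ground state is described by $y_\eta$.

## Appendix B: The scalar equation

The threshold $\tau$ increases continuously in $y$, from $-\infty$ to $\max_sZ_s$. It is piecewise smooth, with $1/(Sy^2)\le\partial_y\tau\le1/y^2$. So $E\tau$ has a unique zero $y_c$, and $n$ is non-increasing. The functions $q$ and $\zeta$ are Gaussian integrals, smooth for $y>0$. We need four identities.

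1. The Jacobian of $\Pi$ is almost everywhere the projection onto the directions of a face of $\Delta$. Gaussian integration by parts gives $\zeta=y(n-1)$. Hence $\zeta'\le\zeta/y$.
2. The function $2y\zeta-q=E\max_{p\in\Delta}(2yZ\cdot p-|p|^2)$ is convex, with derivative $2\zeta$. Hence $\zeta'\ge0$ and $q'=2y\zeta'$.
3. Since $\Pi(yZ)\cdot(yZ-\Pi(yZ))=y\tau$, the function $D=q-y\zeta$ equals $-yE\tau$. It has the sign of $y_c-y$.
4. The function $q/y^2=E\sum_s(Z_s-\tau)_+^2$ has derivative $-2E[\partial_y\tau]/y<0$. Hence $\theta'>0$.

At $y_c$ we get $q/y^2=\zeta^2/q=\zeta/y=\alpha_c\in(0,S-1]$. Thus $\kappa(y_c)=\theta(y_c)=1-\sqrt{\alpha_c/\alpha}$. Direct calculation gives

$$\kappa-\theta=\frac D{y\sqrt{\alpha q}},\qquad\kappa'=-\frac{\zeta'D}{q\sqrt{\alpha q}},\qquad\theta'=\frac{q-y^2\zeta'}{y^2\sqrt{\alpha q}}.$$

So $\kappa$ is smallest at $y_c$. For $y<y_c$ we have $y^2\zeta'\le y\zeta<q$, which gives $0\le-\kappa'\le\theta'$. Therefore

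$$(\kappa\theta)'\ge(\kappa-\theta_+)\,\theta'>0\qquad\text{wherever }y<y_c\text{ and }\kappa>0.$$

As $y\to0$, $\kappa\to1$ and $\theta\to-\infty$.

**The case $\alpha>\alpha_c$.** This includes the range $\eta>0$ of part (a). Here $\kappa>0$ everywhere. For $y\ge y_c$, both $\kappa$ and $\theta$ are positive, $\kappa'\ge0$ and $\theta'>0$. So $\kappa\theta$ is strictly increasing on $(0,\infty)$. Its zero $y_0$ is the zero of $\theta$, and $y_0<y_c$. At that point $n-1=\zeta/y<q/y^2=\alpha$.

**The case $\alpha\le\alpha_c$.** Here $\theta<0$ on $(0,y_c)$ and $\kappa(y_c)\le0$. So $y_0\le y_c$ is the first zero of $\kappa$, and $n(y_0)\ge1+\alpha_c$. A solution of (5) with $\eta<0$ has $\kappa>0>\theta$. It therefore lies below $y_c$, and hence below $y_0$.

In both cases $\kappa\theta$ increases strictly from $-\infty$ to $0$ on $(0,y_0)$. This proves uniqueness in (5), the limit $y_\eta\to y_0$, and (6).

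The critical behavior also follows. Since $\theta'>0$, we have $y_0-y_c=O(\alpha-\alpha_c)$ as $\alpha\downarrow\alpha_c$. Since $\kappa'(y_c)=0$, we get $\kappa(y_0)\sim(\alpha-\alpha_c)/(2\alpha_c)$. So $\chi$ diverges like $(\alpha-\alpha_c)^{-1}$, and the limit of $H/N$ vanishes quadratically.

For $S=2$, put $v=1/(2y_c)$. The equation $E\tau=0$ reads $v(2-\operatorname{erf}v)=e^{-v^2}/\sqrt\pi$, and $\alpha_c=\operatorname{erf}v\approx0.3374$.

## Appendix C: Quadratic growth for $\alpha>\alpha_c$

We prove (7). As in the analysis of the Lasso in ref. [15], we first show that few strategies are nearly optimal, and then bound $B$ from below on those strategies. By (SV), there is a constant $M$ with $\|B\|_{\rm op}\le M$ outside an exponentially unlikely event.

### C.1 Nearly optimal strategies

Take $\eta<0$ and keep the notation of appendix A. The vector $B^Tu$ is stable. Indeed $B_i^Tu=z_i+B_i^T(u-E_iu)$ has bounded mean square, and the first part of the proof of Lemma 1 applies with $B^T$ in place of $L$. So $f=B^Tu-z-kx$ is stable, and (A.1) and (A.2) give

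$$\|f\|^2=(u,Bf)-(z,f)-k(x,f)\simeq(e,Lf)\to0 .$$

The blocks of $B^Tu-\eta x$ thus have the same limiting law as those of $z+m\hat x$. This is the law of the vector with coordinates $my\,[(\tau-Z_s)_+-\tau]$.

Let $x^0$ minimize $H$, and put $u^0=Bx^0$. By (2) and (3), $|u-u^0|^2\le2|\eta|N$. Let $\eta\uparrow0$ after $N\to\infty$. It follows that the gaps

$$\gamma_{s,i}=(B^Tu^0)_{s,i}-\min_{s'}(B^Tu^0)_{s',i}$$

have the limiting empirical law of $\kappa(y_0)\,y_0\,(\tau-Z_s)_+$, with $\tau=\tau(y_0,Z)$.

The event $Z_s=\tau$ has probability zero, because on it the other coordinates determine $\tau$. By (6), $\kappa(y_0)>0$ and we can choose $\beta$ with $n(y_0)-1<\beta<\alpha$. So for a small enough constant $\gamma_0>0$, the set

$$J=\{(s,i):\gamma_{s,i}\le\gamma_0\}$$

has whp at most $(1+\beta)N$ elements. It meets every block. Let $T_J$ be the space of vectors supported on $J$ whose block sums vanish. Its dimension is $|J|-N\le\beta N$.

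### C.2 A lower bound on all such spaces

**Lemma 4.** *Let $\beta<\alpha$. There is $\varepsilon>0$ such that whp $|Bd|\ge\varepsilon|d|$ on all the spaces $T_J$ of dimension at most $\beta N$.*

*Proof.* We follow the net argument of ref. [22]. Let $r=\lfloor\rho N\rfloor$ for a small constant $\rho>0$. By (SV) and a union bound over supports, whp $|Bd|\ge|d|/2$ for all $d$ with at most $r$ nonzero coordinates. Assume this, and $\|B\|_{\rm op}\le M$.

The unit spheres of our spaces have a deterministic $\varepsilon$-net of at most $2^{SN}(3/\varepsilon)^{\beta N}$ unit vectors. If the conclusion fails, some net point has $|Bd|\le(M+1)\varepsilon$. We may assume $(M+1)\varepsilon\le1/4$. Let $d'$ be $d$ with its $r$ largest coordinates in absolute value set to zero. Then $1/4\ge(1-|d'|)/2-M|d'|$, so

$$|d'|\ge1/(4M+2),\qquad\max_j|d'_j|\le r^{-1/2}.$$

Fix a net point with these two properties. The Berry–Esseen theorem [23] says that a sum of independent signs with weights $d'_j$ has a distribution function within $C\max_j|d'_j|/|d'|$ of that of $\mathcal N(0,|d'|^2)$. Conditioning on the remaining signs, we see that $X_\mu=\sqrt P\,B_\mu\cdot d$ satisfies

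$$\Pr\{|X_\mu|\le t\}\le C_1(t+N^{-1/2})\quad\text{for all }t>0.$$

Hence $Ee^{-X_\mu^2/\varepsilon^2}\le2C_1\varepsilon$ for large $N$. By independence of the rows and Markov's inequality,

$$\Pr\{|Bd|\le(M+1)\varepsilon\}\le\big(2C_1e^{(M+1)^2}\varepsilon\big)^P.$$

Here $C_1$ does not depend on $\varepsilon$. Since $\beta<\alpha$, the union bound over the net tends to zero if $\varepsilon$ is small enough. $\square$

### C.3 Conclusion

By (2), $x^0$ is supported where $\gamma=0$. So every state $\pi$ satisfies

$$H(\pi)-H(x^0)=2\gamma\cdot\pi+|B(\pi-x^0)|^2,$$

and both terms on the right are nonnegative.

In each block, move the mass of $\pi$ lying outside $J$ to one coordinate in $J$. The resulting state $\pi'$ satisfies $|\pi-\pi'|^2\le2\gamma\cdot\pi/\gamma_0$ and $\pi'-x^0\in T_J$. By Lemma 4, whp

$$|\pi-x^0|\le\Big(1+\frac M\varepsilon\Big)|\pi-\pi'|+\frac1\varepsilon|B(\pi-x^0)|\le C\sqrt{H(\pi)-H(x^0)} .$$

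This is (7), and the proof of the theorem is complete.
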